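\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\SD}{\textsf{SD}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ra}{\rho_{auth}}

\begin{document}

\title{\bf\Large The Optimal Rate Exponent of a Message Authentication Code\\ over a Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Bob share a $k$-bit key. They are connected by an insecure noiseless channel and by a finite memoryless wiretap channel $(W_1,W_2)$, which is used $n$ times per message. Chen, Jiang and Qin showed that one key authenticates polynomially many messages if some input satisfies $I(X;Y)>I(X;Z)$. Schemes of their type are limited to messages of $O(n2^k)$ bits. We find the optimal exponent in their model, where the MAC is stateless and the attacker alters the noiseless message before he sees the accompanying wiretap output. Let $k$ be polynomially bounded, let $C$ be the capacity of $W_1$, and let $C_s$ be the secrecy capacity. A secure MAC exists if and only if $C_s>0$ and $k=\omega(\log n)$. In that case, for every $\delta>0$, messages of $2^{k+n(C-\delta)}$ bits can be authenticated. At $2^{k+n(C+\delta)}$ bits, one substitution breaks every MAC with probability tending to 1. We also allow $2^{nE}$ impersonation attempts. With a long enough key these can be resisted when $E<C_s$, and they cannot when $E>C_s$. We give single-letter bounds on the trade-off between $E$ and the message length, and the bounds coincide when $W_1$ is more capable than $W_2$. If the attacker sees the wiretap output first and the channel is physically degraded, then $C$ is replaced by $C_s$.
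\end{abstract}

\section{Introduction}

A message authentication code (MAC) lets Bob check, with the help of a shared key $K$, that a message came from Alice and was not changed on the way. The attacker Oscar has unlimited computing power. He may replace a message that Alice has sent ({\em substitution}) or submit one of his own ({\em impersonation}). Over a noiseless channel the key wears out. After $q$ authentications Oscar can forge with probability at least $2^{-H(K)/(q+1)}$ \cite{Simmons,Maurer}.

Noise on Oscar's side can prevent this. We study the model of Chen, Jiang and Qin \cite{CJQ}. Alice has a free noiseless channel, which Oscar controls, and a costly wiretap channel, with $W_1$ leading to Bob and $W_2$ leading to Oscar. Oscar can also feed Bob any input he likes. If messages have $\ell$ bits and the wiretap channel is used $n$ times per message, the {\em authentication rate} is $\ra=\ell/n$. We ask which channels admit a secure MAC, how large $\ra$ can be with a $k$-bit key, and how many impersonation attempts can be resisted.

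\subsection{Related works}

Wyner \cite{Wyner} and Csisz\'ar and K\"orner \cite{CK} determined the secrecy capacity $C_s$ of a wiretap channel. Lai, El Gamal and Poor \cite{Lai} made a key reusable by sending it as the secret message of a wiretap code. The main theorem of \cite{CJQ} gives a MAC that resists polynomially many adaptive attacks when $I(X;Y)>I(X;Z)$ for some input. It sends a keyed hash of the message over the wiretap channel, and the hash may have nearly $nH(X|Z)$ bits. Chen et al.\ \cite{Chen17} showed that any strongly secure wiretap code can carry the hash, so that $C_s>0$ suffices. They also let Oscar see the current wiretap output before he substitutes. In both schemes the tag is a function of the key and the message, which forces $\ra=O(2^k)$ (Section \ref{sec:compare}).

Graves, Perazzone, Yu and Blum \cite{PartI,PartII} studied the trade-off between message rate, key rate and forgery exponent when the message itself travels over the wiretap channel. They found the region for a typical-case measure of forgery. Their messages have $O(n)$ bits. Their codes, like ours, rest on the rate region of \cite{CK}.

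Exponentially long messages are familiar from identification. Ahlswede and Dueck \cite{AD,ADf} identify a message by sending a random seed and a short hash. Common randomness lengthens the seed \cite{AC}. Ahlswede and Zhang \cite{AZ} protect the hash by a short wiretap code, and show that the secure identification capacity equals the capacity $C$ of $W_1$ when $C_s>0$ and is zero otherwise. Han and Verd\'u \cite{HV} proved the converse for identification by approximating output distributions. Related ideas give keyless authentication of exponentially long messages \cite{Jiang,Myopic,Causal}, in models where Oscar cannot choose Bob's observation freely. For noiseless channels, the logarithmic dependence of the key length on the message length goes back to \cite{WC,GN}.

\subsection{Contribution}

We consider stateless MACs, finite alphabets and keys of polynomially bounded length $k$. The following results are collected in Theorem \ref{thm:main}.

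\begin{itemize}
\item[1.] {\em Optimal rate, for all channels.} A MAC that is secure in the sense of \cite{CJQ} exists if and only if $C_s>0$ and $k=\omega(\log n)$. Then $\ra\ge 2^{k+n(C-\delta)}$ is achievable for every $\delta>0$, and $\ra\ge 2^{k+n(C+\delta)}$ is not. This exceeds every instance of the schemes in \cite{CJQ,Chen17} by a factor exponential in $n$.
\item[2.] {\em Exponentially many attacks.} For $0<E<C_s$, a MAC can resist $2^{nE}$ impersonation attempts if and only if $k-nE=\omega(\log n)$. For $E>C_s$ no MAC can. When such a MAC exists and $W_1$ is more capable than $W_2$, the constant $C$ in item 1 becomes
\[
\sup\{I(X;Y):\ I(X;Y|U)-I(X;Z|U)\ge E\}-E\qquad(0<E<C_s).
\]
For other channels we give a lower and an upper bound, which we do not prove to be equal.
\item[3.] {\em Rushing attacks.} If Oscar sees the current wiretap output before he substitutes, the constant $C_s-E$ is achievable under the same conditions on $E$ and $k$. It is optimal for physically degraded channels.
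\end{itemize}

The construction joins the two-block identification code of \cite{ADf,AZ} with the key transmission of \cite{Lai}. The main new part is the converse, which covers every MAC. The string on the noiseless channel may be random, key dependent and arbitrarily long, and Oscar has to replace it without knowing the key. He first waits for a round that tells him almost nothing new about $K$. In that round, security against impersonation forces Bob's observation to carry about $nE$ bits on $K$ that Oscar does not get. A resampling attack then shows that only the key and the remaining information in Bob's observation can contribute to $\log\ell$.

Section II gives the tools and Section III the model. Section IV describes the MAC, and Section V proves its security. Section VI proves the converse. Section VII derives the optimal rates, and Section VIII concludes.

\section{Preliminaries}

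We use the following conventions.
\begin{itemize}
\item Random variables (RVs) take finitely many values, and logarithms are to base 2.
\item For measures $P,Q$ on one set, $\SD(P;Q)=\sum_x|P(x)-Q(x)|$.
\item The {\em information density} is $\imath(a;b|d)=\log\frac{P_{B|AD}(b|a,d)}{P_{B|D}(b|d)}$. Its mean is $I(A;B|D)$. We write $\imath(a;b)$ if there is no conditioning.
\item A function of $n$ is {\em negligible} if it is $n^{-\omega(1)}$.
\end{itemize}

\subsection{Almost universal hash function}

We need a hash family whose seed is barely longer than the logarithm of the message length. The standard composition of two polynomial hashes does this (cf.\ \cite{VW,Stinson}).

\begin{lemma}\label{le:hash}
Let $w\ge2\beta\ge2$ be integers and let $\ell=2^{w-2\beta}$. There are functions $h_\xi:\{0,1\}^\ell\to\{0,1\}^\beta$, indexed by $\xi\in\{0,1\}^w$, such that $P(h_\xi(m)=h_\xi(m'))\le w2^{-\beta}$ for uniform $\xi$ and all $m\ne m'$.
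\end{lemma}

\begin{IEEEproof}
Write $\xi=(\xi_1,\xi_2)\in\mathbb F_{2^{w-\beta}}\times\mathbb F_{2^\beta}$. Take the bits of $m$ as the coefficients of a polynomial and evaluate it at $\xi_1$. Take the $w-\beta$ bits of the result as coefficients again and evaluate at $\xi_2$. By counting roots, distinct inputs collide in the first step with probability at most $\ell/2^{w-\beta}=2^{-\beta}$. In the second step they collide with probability at most $(w-\beta-1)2^{-\beta}$.
\end{IEEEproof}

\subsection{Information density}

The next three lemmas are standard. Lemma \ref{le:decode} is Shannon's threshold bound \cite{Shannon}, and Lemma \ref{le:sample} is the second moment bound for channel resolvability \cite{HV,Hayashi}.

\begin{lemma}\label{le:markov}
For $\gamma>0$, we have $\gamma\, P(\imath(A;B|D)>\gamma)\le I(A;B|D)+1$.
\end{lemma}

\begin{IEEEproof}
Put $x=2^{\imath(a;b|d)}$. The negative part of $\imath$ has mean $\sum P(a,d)P(b|d)\,x\log\frac1x$, where the sum is over $x<1$. This is less than 1, because $x\log\frac1x<1$. Apply Markov's inequality to the positive part.
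\end{IEEEproof}

\begin{lemma}\label{le:decode}
Let $A_1,\dots,A_N$ be independent with law $P_A$, and send one of them, with a fixed index, through $P_{B|A}$. Decode $B$ to the unique $j$ with $\imath(A_j;B)>\gamma$. The error probability is at most $P(\imath(A;B)\le\gamma)+N2^{-\gamma}$.
\end{lemma}

\begin{IEEEproof}
If $A_j$ was not sent, then $\Ex\,2^{\imath(A_j;B)}=1$. So it passes the test with probability at most $2^{-\gamma}$.
\end{IEEEproof}

\begin{lemma}\label{le:sample}
Let $A_1,\dots,A_N$ be independent with law $P_A$. Let $\mathcal G$ be a set of pairs $(a,b)$, all with $\imath(a;b)\le\gamma$. Put
\[
\hat\nu(b)=\frac1N\sum_{j=1}^NP_{B|A}(b|A_j)\,{\bf 1}[(A_j,b)\in\mathcal G],\qquad \nu(b)=\Ex\,\hat\nu(b).
\]
Then $\nu\le P_B$ and $\Ex\,\SD(\hat\nu;\nu)\le\sqrt{2^\gamma/N}$. Moreover,
\begin{equation}\label{eq:cover}
\Ex\,\SD\Big(\frac1N\sum_jP_{B|A}(\cdot|A_j);\,P_B\Big)\le\sqrt{2^\gamma/N}+2P(\imath(A;B)>\gamma).
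\end{equation}
\end{lemma}

\begin{IEEEproof}
Each summand of $N\hat\nu(b)$ lies in $[0,2^\gamma P_B(b)]$ and has mean $\nu(b)\le P_B(b)$. So $\hat\nu(b)$ has variance at most $2^\gamma P_B(b)^2/N$. Take square roots and sum over $b$. For (\ref{eq:cover}), let $\mathcal G$ be the set of all pairs with $\imath\le\gamma$. The parts cut from the two distributions both have expected mass $P(\imath(A;B)>\gamma)$.
\end{IEEEproof}

\subsection{Wiretap channel}

The wiretap channel is a discrete memoryless channel $W(y,z|x)$ from $\mathcal X$ to $\mathcal Y\times\mathcal Z$, with marginals $W_1(y|x)$ and $W_2(z|x)$. By a {\em chain} we mean a Markov chain $U\to V\to X\to(Y,Z)$ whose last step is $W$. Its {\em advantage} is
\[
\Delta=I(V;Y|U)-I(V;Z|U).
\]
The largest advantage of a chain is the secrecy capacity $C_s$ \cite{CK}. We also put $C=\max_{P_X}I(X;Y)$ and $C^+=\max_{P_X}I(X;Y|Z)$.

$W_1$ is {\em more capable} than $W_2$ if $I(X;Y)\ge I(X;Z)$ for every input. This class contains the less noisy channels considered in \cite[Sec.~VI]{CJQ}. $W$ is {\em physically degraded} if $X\to Y\to Z$ is a Markov chain for every input. In that case $C^+=C_s$ \cite{Wyner}.

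For $0\le E<C_s$, define the following suprema over chains:
\[
\Gamma(E)=\sup_{\Delta\ge E}I(V;Y)-E,\qquad \overline\Gamma(E)=\sup_{\Delta\ge E}I(X;Y)-E.
\]

\begin{lemma}\label{le:gamma}
Let $0\le E<C_s$.
\begin{itemize}
\item[1.] $\Gamma(E)\le\overline\Gamma(E)\le C-E$, and $\Gamma(0)=\overline\Gamma(0)=C$.
\item[2.] If $W_1$ is more capable than $W_2$, then $\Gamma(E)=\overline\Gamma(E)$, and it suffices to take $V=X$.
\item[3.] For every $\delta>0$, some chain has $\Delta>E$ and $I(V;Y)-E\ge\Gamma(E)-\delta$.
\item[4.] Along any sequence of chains with $\Delta\ge E-o(1)$, we have $I(X;Y)-E\le\overline\Gamma(E)+o(1)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Item 1 follows from data processing and, for $E=0$, from the choice $U=V=X$. For item 2, replacing $V$ by $X$ adds $I(X;Y|V)-I(X;Z|V)\ge0$ to the advantage.

For the other items, use a given chain with probability $1-\theta$ and a chain of advantage $C_s$ with probability $\theta$. Append the choice to both $U$ and $V$. The result is a chain of advantage $(1-\theta)\Delta+\theta C_s$. Its values of $I(V;Y)$ and $I(X;Y)$ are at least $1-\theta$ times those of the given chain. A small $\theta>0$ gives item 3. In item 4, for fixed $\theta>0$ the mixed chains eventually have advantage at least $E$. Hence $(1-\theta)\limsup I(X;Y)\le\overline\Gamma(E)+E$, and we let $\theta\to0$.
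\end{IEEEproof}

\section{MAC for a wiretap channel: the model}

\noindent{\bf Syntax Model.}\quad We follow \cite{CJQ}. The key $K$ is uniform on $\{0,1\}^k$, and messages lie in $\{0,1\}^\ell$. Here $k$ and $\ell$ depend on $n$. {\em Throughout the paper, $k$ is polynomially bounded in $n$.} A MAC consists of a randomized encoder $F$ and a deterministic decoder $G$. Neither keeps any state other than $K$.
\begin{itemize}
\item To authenticate $M$, Alice computes $(S,X^n)=F(M,K)$ with fresh randomness. She sends $S$, an element of an arbitrary finite set, over the noiseless channel. She sends $X^n$ over $W$.
\item Oscar turns $S$ into $S'$ and receives $Z^n$. Bob receives $(S',Y^n)$ and outputs $G(K,S',Y^n)$, which is a message or the rejection symbol $\perp$.
\end{itemize}
The {\em completeness error} $\epsilon$ is the maximum over $m$ of $P(G(K,S,Y^n)\ne m)$ when $M=m$.

\medskip\noindent{\bf Adversary Model.}\quad Oscar adaptively interleaves two types of attacks. After each one he learns whether Bob accepted.
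\begin{itemize}
\item[I.] He has Alice authenticate a message $M$ of his choice. He sees $S$, chooses $S'$ (possibly $S'=S$), and then sees $Z^n$. He succeeds if Bob's output is neither $M$ nor $\perp$.
\item[II.] He gives Bob a pair $(\hat S,\hat Y^n)$ of his choice. He succeeds if Bob accepts.
\end{itemize}
The event {\em succ} is that some attack succeeds. The order of events in Type I is that of \cite{CJQ}. If Oscar instead sees $Z^n$ before he chooses $S'$, as in \cite{Chen17}, we call him {\em rushing}. He is not rushing unless we say so.

In \cite{CJQ} the messages form an arbitrary sequence chosen by Alice. Letting Oscar choose them strengthens our security theorem. It does not weaken our converse, because the attacks there use messages drawn in advance, and by averaging they work for some fixed sequence.

\medskip\noindent{\bf Authentication Property.}\quad A Type II attack does not involve Alice, so Oscar may be able to repeat it far more often than a Type I attack. We measure this by a parameter $E\ge0$.

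\begin{definition}
A MAC is {\em $E$-secure} if the following hold.
\begin{itemize}
\item[1.] {\bf Completeness.} $\epsilon$ is exponentially small in $n$.
\item[2.] {\bf Authentication.} For every polynomial $q$, if Oscar makes at most $q(n)$ Type I attacks and at most $q(n)2^{nE}$ Type II attacks, then $P(succ)$ is negligible.
\end{itemize}
A $0$-secure MAC is called {\em secure}. This is the notion of \cite{CJQ}.
\end{definition}

\medskip\noindent{\bf Efficiency.}\quad The authentication rate is $\ra=\ell/n$. For a given key length $k=k(n)$, the {\em optimal rate exponent} $\mathsf R(E)$ is the supremum of
\[
\liminf_{n\to\infty}\frac{\log\ra-k}{n}
\]
over all $E$-secure MACs. We write $\mathsf R^+(E)$ for the same quantity when Oscar is rushing.

\section{Our Scheme}

\subsection{Random coding theorem}

We need a code that carries a secret index $\tau$ and a random index $J$. Bob recovers both, while Oscar's output is almost independent of $\tau$. The rates are those of \cite{CK}. We need exponentially small error and leakage for every $\tau$, so we include a proof.

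\begin{theorem}\label{thm:code}
Fix a chain of advantage $\Delta$, and fix $\eta>0$. There is $c>0$ such that the following holds for all large $n$ and all integers $1\le\sigma\le n(\Delta-5\eta)$. There are an integer $r$ with
\[
n(I(V;Y)-5\eta)-\sigma\le r\le n\log|\mathcal Y|,
\]
a randomized encoder $f:\{0,1\}^\sigma\times\{0,1\}^r\to\mathcal X^n$, a decoder $g$, and a distribution $Q$ on $\mathcal Z^n$. For every $\tau\in\{0,1\}^\sigma$, if $J$ is uniform and $X^n=f(\tau,J)$, then
\begin{itemize}
\item[1.] $P(g(Y^n)\ne(\tau,J))\le2^{-cn}$;
\item[2.] $\SD(P_{Z^n};Q)\le2^{-cn}$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\subsection{Construction}

Let $0\le E<C_s$ and $k-nE=\omega(\log n)$. Fix a chain with $\Delta>E$. Fix $\eta\in(0,\frac12]$ so small that $(1-\eta)(\Delta-5\eta)\ge E+2\eta$. Put
\[
n_2=\lceil\eta n\rceil,\qquad n_1=n-n_2,\qquad d=\lceil nE\rceil,\qquad \beta=\min\{k-d,\lfloor\eta^2n\rfloor\}.
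\]
Then $\beta=\omega(\log n)$, and for large $n$,
\begin{equation}\label{eq:room}
d+3\beta\le n_1(\Delta-5\eta),\qquad \beta\le n_2(\Delta-5\eta).
\end{equation}
So Theorem \ref{thm:code} gives a code $(f_1,g_1,Q_1)$ of length $n_1$ with $\sigma=d+\beta$, and a code $(f_2,g_2,Q_2)$ of length $n_2$ with $\sigma=\beta$. Let $r$ be the length of the random index of the first code. Since $I(V;Y)\ge\Delta$, (\ref{eq:room}) gives $r\ge2\beta$. Take $h$ from Lemma \ref{le:hash} with $w=k+r$, so that $\ell=2^{k+r-2\beta}$. Let $K_1$ be the first $d+\beta$ bits of $K$.

\begin{itemize}
\item[1.] {\em Encode.} Alice draws independent uniform indices $J$ and $J'$. She sends $S=M$ and
\[
X^n=\big(f_1(K_1,J),\ f_2(h_{(K,J)}(M),J')\big).
\]
\item[2.] {\em Decode.} Given $(M',Y^n)$, Bob decodes $(\hat K_1,\hat J)$ from the first block and a hash value $\hat h$ from the second. He outputs $M'$ if neither decoder fails, $\hat K_1=K_1$, and $\hat h=h_{(K,\hat J)}(M')$. Otherwise he rejects.
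\end{itemize}

The index $J$ both hides $K_1$ from Oscar and extends the seed of the hash. The hash needs a block of its own because it depends on $J$, whereas Theorem \ref{thm:code} requires the random index to be uniform given the secret one.

\medskip\noindent{\em Rushing variant.} Against a rushing Oscar we hide $J$ as well. Take a chain with $\Delta=C_s$. Take the first code with $\sigma=\lfloor n_1(\Delta-5\eta)\rfloor$, and let $J$ have $r=\sigma-d-\beta\ge2\beta$ bits. The first block is now $f_1((K_1,J),J'')$, where $J''$ is a further uniform index. Everything else is unchanged.

\section{Security Analysis}

Bob's decisions may tell Oscar something about the key. However, Oscar can predict them himself until a decoding error, a hash collision or a correct guess of $K_1$ occurs. We therefore replace the decisions by these predictions. What remains of his view is almost independent of the key.

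\begin{lemma}\label{le:security}
There is $c>0$ such that, for large $n$, an Oscar who makes at most $q$ Type I attacks and at most $L$ Type II attacks on our MAC has
\begin{equation}\label{eq:succ}
P(succ)\le qw2^{-\beta}+L2^{-d-\beta}+q(q+3)2^{-cn}.
\end{equation}
The same bound holds for the rushing variant against a rushing Oscar.
\end{lemma}

\begin{IEEEproof}
Both blocks have length linear in $n$. So for some $c>0$, both codes have error and leakage at most $\zeta=2^{-cn}$.

\medskip\noindent\underline{\em Removing the decisions.} In the {\em modified game}, Oscar is told ``accept'' in a Type I attack with $M'=M$, and ``reject'' in every other attack. Let $M_i,M_i',J_i,Z_i^n$ belong to the $i$th Type I attack. Define the following events in this game.
\begin{itemize}
\item $\textsf{err}_i$: a block of the $i$th authentication is not decoded correctly.
\item $\textsf{col}_i$: $M_i'\ne M_i$ and $h_{(K,J_i)}(M_i')=h_{(K,J_i)}(M_i)$.
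\item $\textsf{hit}$: in some Type II attack, the first block decodes with $\hat K_1=K_1$.
\end{itemize}
Run the real and the modified game on the same randomness. Suppose none of these events occurs. By induction over the attacks, every answer given to Oscar is then Bob's true decision, the two games coincide, and no attack succeeds. So $P(succ)$ is at most the sum of the probabilities of these events. In each block the random index is uniform and independent of the secret index. Hence $P(\textsf{err}_i)\le2\zeta$.

\medskip\noindent\underline{\em Removing the wiretap outputs.} Condition on $K$ and on Oscar's view before he receives $Z_i^n$. The first block of $Z_i^n$ has a law within $\SD$ distance $\zeta$ of $Q_1$. Given also $J_i$ and that block, the second block has a law within $\zeta$ of $Q_2$. So the law of $Z^n_i$ is within $2\zeta$ of $Q_1\times Q_2$. It can therefore be coupled with a sample of $Q_1\times Q_2$ so that the two differ with probability at most $\zeta$. In the rushing variant this remains true if we condition on $J_i$ from the start, because $J_i$ is part of the secret index.

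In the {\em ideal game}, we further replace each $Z_i^n$ by an independent sample of $Q_1\times Q_2$. Couple the games round by round. Then an event determined by $K$ and Oscar's view changes its probability by at most $q\zeta$. The same holds for an event determined by $K$, $J_i$ and his view when he chooses $M'_i$. For a non-rushing Oscar this is because $J_i$ is independent of $K$ and that view in both games. For the rushing variant it follows from the last sentence of the previous paragraph.

\medskip\noindent\underline{\em Finalizing the bound.} In the ideal game, Oscar's view is independent of $(K,J_i)$. By Lemma \ref{le:hash}, $\textsf{col}_i$ has probability at most $w2^{-\beta}$ there. Each Type II attack names at most one value of $K_1$, so $\textsf{hit}$ has probability at most $L2^{-d-\beta}$ there. Altogether,
\[
P(succ)\le 2q\zeta+q(w2^{-\beta}+q\zeta)+(L2^{-d-\beta}+q\zeta),
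\]
which is (\ref{eq:succ}).
\end{IEEEproof}

\subsection{Authentication Theorem}

\begin{theorem}\label{thm:direct}
Let $0\le E<C_s$, $k-nE=\omega(\log n)$ and $\delta>0$. For a suitable chain and a suitable $\eta$, our MAC is $E$-secure and, for large $n$,
\[
\log\ra\ge k+n(\Gamma(E)-\delta).
\]
For a suitable $\eta$, the rushing variant is $E$-secure against a rushing Oscar and, for large $n$, has $\log\ra\ge k+n(C_s-E-\delta)$.
\end{theorem}

\begin{IEEEproof}
Completeness follows from Theorem \ref{thm:code}(1). Let $q$ be polynomial and $L\le q2^{nE}$. Since $w$ is polynomially bounded and $\beta=\omega(\log n)$, the bound (\ref{eq:succ}) is negligible. For large $n$,
\begin{align*}
\log\ra=k+r-2\beta-\log n&\ge k+n_1(I(V;Y)-5\eta)-d-3\beta-\log n-1\\
&\ge k+n\big(I(V;Y)-E-\eta(7+\log|\mathcal Y|)\big).
\end{align*}
Choose the chain by Lemma \ref{le:gamma}(3) with $\delta/2$, and then choose $\eta$ small. For the rushing variant, the same inequalities hold with $C_s$ in place of $I(V;Y)$.
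\end{IEEEproof}

{\em Remark.} If $k-nE=\Omega(n)$, then $\beta=\Omega(n)$. In that case (\ref{eq:succ}) stays exponentially small for $q=2^{c'n}$ and $L=2^{n(E+c')}$ with some $c'>0$. So one key then serves for exponentially many messages.

\section{Attacks on an Arbitrary MAC}

In this section $(F,G)$ is any MAC, with completeness error $\epsilon$. Fix an integer $q\ge1$. Oscar has Alice authenticate independent uniform messages, and he forwards each $S_i$ unchanged. Let $O_i=(M_i,S_i,Z_i^n)$. By the chain rule, $\sum_{i\le q}I(K;O_i|O_1\cdots O_{i-1})\le k$. So there is a round $j\le q$, depending only on the MAC and the channel, such that
\begin{equation}\label{eq:quiet}
I(K;MSZ^n|\Pi)\le k/q.
\end{equation}
Here $\Pi=(O_1,\dots,O_{j-1})$, and $M,S,X^n,Y^n,Z^n$ belong to round $j$. We put $T=(\Pi,M,S)$.

The first lemma describes this round by a single chain. Information that Bob gets about the key is counted in the advantage $\Delta$, and it is subtracted from the information he gets about Alice's fresh randomness. The auxiliary variables are chosen as in \cite{CK}.

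\begin{lemma}\label{le:single}
There is a chain, of advantage $\Delta$, such that
\begin{align}
I(K;MSY^n|\Pi)&\le n\Delta+k/q,\label{eq:a}\\
I(X^n;Y^n|KT)&\le n(I(X;Y)-\Delta),\label{eq:b}\\
I(X^n;Y^n|KTZ^n)&\le n(C^+-\Delta).\label{eq:c}
\end{align}
\end{lemma}

\begin{IEEEproof}
In this proof, subscripts denote positions within round $j$. Let $U_i=(T,Y^{i-1},Z_{i+1}^n)$. Then
\[
I(K;Y^iZ_{i+1}^n|T)-I(K;Y^{i-1}Z_i^n|T)=I(K;Y_i|U_i)-I(K;Z_i|U_i).
\]
Pick a position $i$ uniformly and independently. Set $U=(i,U_i)$, $V=(U,K)$ and $(X,Y,Z)=(X_i,Y_i,Z_i)$. This is a chain, because $W$ is memoryless. Summing the identity over the positions gives
\begin{equation}\label{eq:tele}
I(K;Y^n|T)-I(K;Z^n|T)=n\Delta.
\end{equation}
The left side equals $I(K;MSY^n|\Pi)-I(K;MSZ^n|\Pi)$, so (\ref{eq:quiet}) gives (\ref{eq:a}).

Since $KT\to X^n\to Y^nZ^n$ is a Markov chain,
\begin{align*}
I(X^n;Y^n|KT)&=I(X^n;Y^n|T)-I(K;Y^n|T),\\
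I(X^n;Y^n|KTZ^n)&=I(X^n;Y^n|TZ^n)-I(K;Y^n|TZ^n).
\end{align*}
By memorylessness, the first terms on the right are at most $\sum_iI(X_i;Y_i)\le nI(X;Y)$ and $\sum_iI(X_i;Y_i|Z_i)\le nC^+$, respectively. Each subtracted term is at least the left side of (\ref{eq:tele}). This proves (\ref{eq:b}) and (\ref{eq:c}).
\end{IEEEproof}

\subsection{A Type II attack}

Oscar samples what Bob would receive in round $j$ from its distribution given $\Pi$. This is the attack behind the bounds of Simmons and Maurer \cite{Simmons,Maurer}, repeated $L$ times.

\begin{lemma}\label{le:typeII}
Let $I_0=I(K;MSY^n|\Pi)$. After seeing $\Pi$, Oscar can make one Type II attack that succeeds with probability at least $1-\epsilon-\sqrt{I_0}$. For $L\ge2$, he can make $L$ Type II attacks whose overall success probability $p_2$ satisfies
\[
(1-\epsilon-2p_2)\log L\le I_0+1.
\]
\end{lemma}

\begin{IEEEproof}
Oscar draws independent triples $(m,s,y^n)$ from $P_{MSY^n|\Pi}$ and submits each pair $(s,y^n)$. The true triple satisfies $G(K,S,Y^n)=M$ with probability at least $1-\epsilon$. The divergence from the joint law of $(\Pi,K)$ and the true triple to that of $(\Pi,K)$ and a drawn triple is $I_0$. Pinsker's inequality gives the first claim.

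For the second claim, fix the values of $\Pi$ and $K$. Let $\mathcal A$ be the set of triples with
\[
G(K,s,y^n)=m\quad\mbox{and}\quad P(m,s,y^n|\Pi,K)\le L\cdot P(m,s,y^n|\Pi).
\]
Let $\alpha=P(\mathcal A|\Pi,K)$. Each drawn triple lies in $\mathcal A$ with probability at least $\alpha/L$. So Oscar succeeds with probability at least $1-e^{-\alpha}\ge\alpha/2$. By Lemma \ref{le:markov}, $\Ex\,\alpha\ge1-\epsilon-(I_0+1)/\log L$.
\end{IEEEproof}

\subsection{A Type I attack}

Oscar does not know $(K,X^n)$, but he can draw many guesses of it. He then forgets everything else, and draws a new transcript that is consistent with the guesses. If there are enough guesses, they approximate the law of what Bob holds, so Bob accepts the new transcript. If there are not too many, they cannot determine $M$, so the new transcript contains a different message. The counting is in the spirit of \cite{HV}.

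Let $T^*=T$ if Oscar is not rushing, and let $T^*=(T,Z^n)$ if he is. In both cases he knows $T^*$ when he chooses $S'$ in round $j$.

\begin{lemma}\label{le:typeI}
Let $\lambda=k+n\log(2|\mathcal X||\mathcal Z|)$ and $\gamma=\log\ell-k-\log(4\lambda n^3)$. If $\ell\ge2\lambda$, then there is a Type I attack in round $j$ whose success probability $p_1$ satisfies
\begin{equation}\label{eq:typeI}
P\big(\imath(X^n;Y^n|KT^*)\le\gamma\big)\le\epsilon+\frac1n+\sqrt{p_1+\frac2n}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $A=(K,X^n)$ and $B=(K,Y^n)$. Let $\Lambda(b|a)$ be the law of $B$ given $A=a$ and $T^*$. It copies the key and applies $W_1$ to $X^n$. In the rushing case it applies $W(y|x,z)$ instead, position by position. So $\Lambda$ does not depend on $T^*$, except through $Z^n$ in the rushing case.

Put $N=\lfloor\ell/(2\lambda)\rfloor\ge\ell/(4\lambda)$ and $\gamma'=\gamma+k+\log n$. Then $2^{\gamma'}/N\le n^{-2}$. For a value $t$ of $T^*$ whose current message and string are $m$ and $s$, define
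\[
\mathcal D_t=\{(\kappa,y^n):G(\kappa,s,y^n)=m\},\qquad
\mathcal G_t=\{(a,b):\imath(a;b|t)\le\gamma',\ b\in\mathcal D_t\}.
\]
Let $\alpha=P((A,B)\in\mathcal G_{T^*})$. We have
\[
\imath(A;B|T^*)=\log\frac1{P(K|T^*)}+\imath(X^n;Y^n|KT^*).
\]
There are $2^k$ keys, so the first term exceeds $k+\log n$ with probability at most $1/n$. Hence
\begin{equation}\label{eq:alpha}
\alpha\ge P\big(\imath(X^n;Y^n|KT^*)\le\gamma\big)-\epsilon-1/n.
\end{equation}

\medskip\noindent\underline{\em The attack.} Oscar draws $A_1,\dots,A_N$ independently from $P_{A|T^*}$. Let $\Xi$ be this list, with $Z^n$ appended in the rushing case. Using only $\Xi$ and fresh randomness, he draws $T'$ from $P_{T^*|\Xi}$. Let $M'$ and $S'$ be the current message and string in $T'$. He forwards $S'$. Bob outputs $M'$ exactly when $B\in\mathcal D_{T'}$.

\medskip\noindent\underline{\em Bob outputs $M'$.} For the analysis, let $\tilde A$ be a uniformly chosen entry of the list, and draw $\tilde B$ from $\Lambda(\cdot|\tilde A)$. Then $(T^*,\tilde A,\tilde B)$ has the same law as $(T^*,A,B)$. The kernel $\Lambda$ is determined by $\Xi$. So, given $\Xi$, the three variables $T^*$, $T'$ and $(\tilde A,\tilde B)$ are independent, and the first two have the same law. By Jensen's inequality,
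\begin{equation}\label{eq:jensen}
P\big((\tilde A,\tilde B)\in\mathcal G_{T^*}\cap\mathcal G_{T'}\big)
=\Ex\Big[P\big((\tilde A,\tilde B)\in\mathcal G_{T^*}\,\big|\,\Xi,\tilde A,\tilde B\big)^2\Big]\ge\alpha^2.
\end{equation}
Apply Lemma \ref{le:sample} conditionally on $T^*$, with the set $\mathcal G_{T^*}$ and the threshold $\gamma'$. The resulting measures satisfy $\Ex\,\SD(\hat\nu;\nu)\le1/n$ and $\nu\le P_{B|T^*}$. The left side of (\ref{eq:jensen}) is at most
\[
P\big((\tilde A,\tilde B)\in\mathcal G_{T^*},\ \tilde B\in\mathcal D_{T'}\big)
=\Ex\,\hat\nu(\mathcal D_{T'})\le\Ex\,P_{B|T^*}(\mathcal D_{T'})+\frac1n.
\]
The true $B$ is independent of $T'$ given $T^*$. So the last expectation equals $P(B\in\mathcal D_{T'})$, and Bob outputs $M'$ with probability at least $\alpha^2-1/n$.

\medskip\noindent\underline{\em The message is different.} $\Xi$ takes at most $2^{\lambda N}\le2^{\ell/2}$ values. Also $M$ is uniform, and $M\to\Xi\to M'$ is a Markov chain. Therefore
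\[
P(M'=M)=\sum_{\xi,m}P(M=m,\Xi=\xi)\,P(M'=m|\Xi=\xi)\le\sum_\xi2^{-\ell}\le2^{-\ell/2}\le\frac1n.
\]
So $p_1\ge\alpha^2-2/n$. Together with (\ref{eq:alpha}), this gives (\ref{eq:typeI}).
\end{IEEEproof}

\subsection{Converse Theorem}

\begin{theorem}\label{thm:converse}
Let $E\ge0$, and consider any MAC.
\begin{itemize}
\item[1.] If it is $E$-secure, then $k-nE=\omega(\log n)$, $C_s>0$ and $E\le C_s$.
\item[2.] If it is $E$-secure and $E<C_s$, then $\log\ra\le k+n\overline\Gamma(E)+o(n)$.
\item[3.] If it is $E$-secure against a rushing Oscar, then $\log\ra\le k+n(C^+-E)+o(n)$.
\item[4.] If $\epsilon\to0$ and $\log\ra\ge k+n(C+\delta)$ for a fixed $\delta>0$, then a single Type I attack succeeds with probability tending to 1.
\item[5.] If $C_s=0$, then for every $q\ge1$, Oscar succeeds with probability at least $1-\epsilon-\sqrt{k/q}$ by watching fewer than $q$ authentications and making one Type II attack.
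\end{itemize}
\end{theorem}

\begin{IEEEproof}
{\em Item 1.} Oscar picks a uniformly random set of $\min\{2^k,\lfloor2^{nE}\rfloor\}$ keys. For each of them he encodes a fixed message, simulates $W_1$, and submits the result. He succeeds with probability at least $(1-\epsilon)\min\{1,2^{nE-k-1}\}$. This must be negligible, so $k-nE=\omega(\log n)$.

Now take $q=k$ and $L=\lfloor n2^{nE}\rfloor$. Security gives $\epsilon,p_2\to0$ in Lemma \ref{le:typeII}. By (\ref{eq:a}),
\[
(1-o(1))\log L\le n\Delta+2.
\]
Thus $\Delta>0$ for large $n$, and $\Delta\ge E-o(1)$. Since $\Delta\le C_s$, item 1 follows.

{\em Items 2 and 3.} Keep $q=k$, and let $I_1=I(X^n;Y^n|KT^*)$. We claim that
\begin{equation}\label{eq:length}
\log\ell\le k+I_1+o(n).
\end{equation}
As $\lambda$ is polynomially bounded, this is clear if $\ell<2\lambda$ or $\gamma\le0$. Otherwise Lemma \ref{le:typeI} applies, and by security the right side of (\ref{eq:typeI}) is $o(1)$. Lemma \ref{le:markov} gives $(1-o(1))\gamma\le I_1+1$. Since $I_1\le n\log|\mathcal X|$, we get $\gamma\le I_1+o(n)$, and (\ref{eq:length}) follows.

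Item 2 now follows from (\ref{eq:b}), the bound $\Delta\ge E-o(1)$ and Lemma \ref{le:gamma}(4). Item 3 follows from (\ref{eq:c}) and the same bound on $\Delta$.

{\em Item 4.} Take $q=1$ and $T^*=T$. For large $n$ we have $\ell\ge2\lambda$ and $\gamma\ge n(C+\delta/2)+\log n$. The capacity-achieving output law $Q^*$ satisfies $D(W_1(\cdot|x)\|Q^*)\le C$ for every $x$ \cite{CKbook}. Write
\[
\imath(X^n;Y^n|KT)=\sum_{i=1}^n\log\frac{W_1(Y_i|X_i)}{Q^*(Y_i)}+\log\frac{\prod_iQ^*(Y_i)}{P(Y^n|K,T)}.
\]
By Markov's inequality, the last term exceeds $\log n$ with probability at most $1/n$. Given $X^n$, the terms of the sum are independent, with mean at most $C$ and bounded variance. By Chebyshev's inequality, the left side of (\ref{eq:typeI}) tends to 1. Hence $p_1\to1$.

{\em Item 5.} Here $\Delta\le0$, so $I_0\le k/q$ by (\ref{eq:a}). Apply the first claim of Lemma \ref{le:typeII}.
\end{IEEEproof}

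\section{Efficiency}

Theorems \ref{thm:direct} and \ref{thm:converse}, together with Lemma \ref{le:gamma}(1,2), give our main result.

\begin{theorem}\label{thm:main}
Let $W$ be a discrete memoryless wiretap channel with finite alphabets. Consider stateless MACs with a polynomially bounded key length $k=k(n)$.
\begin{itemize}
\item[1.] A secure MAC exists if and only if $C_s>0$ and $k=\omega(\log n)$. In that case
\[
\mathsf R(0)=C.
\]
\item[2.] No $E$-secure MAC exists for $E>C_s$. For $0<E<C_s$, one exists if and only if $k-nE=\omega(\log n)$, and then
\[
\Gamma(E)\le\mathsf R(E)\le\overline\Gamma(E).
\]
The two bounds are equal if $W_1$ is more capable than $W_2$.
\item[3.] If $0\le E<C_s$ and $k-nE=\omega(\log n)$, then
\[
C_s-E\le\mathsf R^+(E)\le C^+-E.
\]
The two bounds are equal if $W$ is physically degraded.
\end{itemize}
\end{theorem}

\subsection{Comparison with earlier schemes}\label{sec:compare}

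In \cite{CJQ,Chen17}, Alice sends $M$ together with an encoding of a tag. The tag is determined by $(K,M)$ and has at most $n\log|\mathcal X|$ bits. If two messages had the same tag under every key, Oscar could exchange them. So distinct messages give distinct maps from keys to tags. It follows that $\ell\le2^kn\log|\mathcal X|$, that is,
\[
\ra\le2^k\log|\mathcal X|.
\]
Hence these schemes have rate exponent at most 0, whichever hash family and channel code they use, while the optimum is $C$. With a key of $\log^2n$ bits, for instance, their messages have at most quasi-polynomial length, and ours have $2^{n(C-\delta)}$ bits.

\subsection{Examples}

Let $H_2$ be the binary entropy function. Let $W_1$ and $W_2$ be binary symmetric, with crossover probabilities $a_1<a_2\le\frac12$. Then $C_s=H_2(a_2)-H_2(a_1)$. The chain with constant $U$ and uniform $V=X$ attains both $C$ and $C_s$. So for $0\le E<C_s$ and $k-nE=\omega(\log n)$,
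\[
\mathsf R(E)=1-H_2(a_1)-E.
\]
If $W$ is physically degraded, then also $\mathsf R^+(E)=H_2(a_2)-H_2(a_1)-E$.

Next, let $W_1$ be binary symmetric with crossover probability $0.1$, and let $W_2$ erase with probability $0.4$. We have $4\cdot0.1\cdot0.9<0.4<H_2(0.1)$. So $W_2$ is more capable than $W_1$ but is not less noisy \cite{Nair}. No input satisfies the hypothesis $I(X;Y)>I(X;Z)$ of \cite{CJQ}, but $C_s>0$. For $k=\omega(\log n)$, Theorem \ref{thm:main} gives $\mathsf R(0)=1-H_2(0.1)$.

\section{Conclusion}

For stateless MACs with keys of polynomial length in the model of \cite{CJQ}, we determined when a secure MAC exists and found its optimal rate exponent. The secrecy capacity decides whether the key can be reused, and it bounds the exponent of the number of impersonation attempts. The key length and the Shannon capacity decide how long the messages can be.

We did not determine $\mathsf R(E)$ for $E>0$ on general channels, or $\mathsf R^+(E)$ without physical degradation. We also did not settle whether an $E$-secure MAC exists at $E=C_s>0$. Our hash family is explicit, but our channel codes come from random coding, and we make no claim about their computational cost.

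\appendix

We prove Theorem \ref{thm:code}.

\medskip\noindent{\bf Proof idea.} We use a superposition code. The $U$-layer carries one part of $J$, and Oscar may be able to decode it. The $V$-layer carries $\tau$ and the rest of $J$, which is long enough to hide $\tau$. We start with twice as many values of $\tau$ as we need and discard the worse half.

\medskip\noindent{\bf Proof.} Put
\[
r_1=\max\{0,\lfloor n(I(U;Y)-2\eta)\rfloor\},\qquad r_2=\lfloor n(I(V;Y|U)-2\eta)\rfloor-\sigma-1,\qquad r=r_1+r_2.
\]
Since $I(U;Y)+I(V;Y|U)=I(V;Y)$, we have $n(I(V;Y)-4\eta)-\sigma-3\le r\le nI(V;Y)$. This gives the stated bounds on $r$ for large $n$. The assumption on $\sigma$ gives, for large $n$,
\begin{equation}\label{eq:r2}
r_2\ge n(I(V;Z|U)+3\eta)-2\ge n(I(V;Z|U)+2\eta).
\end{equation}

\medskip\noindent\underline{\em Codebook.} For $j_1\in\{0,1\}^{r_1}$, draw $u(j_1)$ independently from $P_U^n$. For each $j_1$, each $\tau\in\{0,1\}^{\sigma+1}$ and each $j_2\in\{0,1\}^{r_2}$, draw $v(j_1,\tau,j_2)$ independently from $P^n_{V|U}(\cdot|u(j_1))$. To encode $\tau$ and $J=(j_1,j_2)$, pass $v(j_1,\tau,j_2)$ through $P^n_{X|V}$. Let
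\[
Q=2^{-r_1}\sum_{j_1}P^n_{Z|U}(\cdot|u(j_1)).
\]
Below, $(U^n,V^n,Y^n,Z^n)$ denotes $n$ independent copies of the chain, and information densities refer to this law.

\medskip\noindent\underline{\em Property 1.} The decoder finds the unique $j_1$ with $\imath(u(j_1);y^n)>n(I(U;Y)-\eta)$. This step is skipped if $r_1=0$. It then finds the unique $(\tau,j_2)$ with $\imath(v(j_1,\tau,j_2);y^n|u(j_1))>n(I(V;Y|U)-\eta)$. If either step fails, it outputs $\perp$.

Let $e_\tau$ be the error probability for $\tau$ and uniform $J$. Apply Lemma \ref{le:decode} to the first step. Apply it also to the second step, conditionally on the transmitted $u(j_1)$. Averaged over the codebook,
\[
\Ex\,e_\tau\le P\big(\imath(U^n;Y^n)\le n(I(U;Y)-\eta)\big)+P\big(\imath(V^n;Y^n|U^n)\le n(I(V;Y|U)-\eta)\big)+2\cdot2^{-\eta n}.
\]

\medskip\noindent\underline{\em Property 2.} Let $d_\tau=\SD(P_{Z^n};Q)$ for $\tau$ and uniform $J$. By the triangle inequality,
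\[
d_\tau\le2^{-r_1}\sum_{j_1}\SD\Big(2^{-r_2}\sum_{j_2}P^n_{Z|V}(\cdot|v(j_1,\tau,j_2));\ P^n_{Z|U}(\cdot|u(j_1))\Big).
\]
Apply (\ref{eq:cover}) conditionally on $u(j_1)$, with threshold $n(I(V;Z|U)+\eta)$. By (\ref{eq:r2}),
\[
\Ex\,d_\tau\le2^{-\eta n/2}+2P\big(\imath(V^n;Z^n|U^n)>n(I(V;Z|U)+\eta)\big).
\]

\medskip\noindent\underline{\em Expurgation.} Each of the three information densities is a sum of $n$ independent, identically distributed, bounded terms. By Hoeffding's inequality there is $c>0$, not depending on $\sigma$, such that $\Ex(e_\tau+d_\tau)\le2^{-cn-1}$ for every $\tau$ and all large $n$. Fix a codebook for which the average of $e_\tau+d_\tau$ over $\tau$ is at most $2^{-cn-1}$. At least $2^\sigma$ values of $\tau$ then have $e_\tau+d_\tau\le2^{-cn}$. Keep $2^\sigma$ of them and relabel them by $\{0,1\}^\sigma$. Let the decoder output $\perp$ whenever it finds a discarded value. Both properties now hold for every $\tau$. $\hfill\blacksquare$

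\end{document}
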